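# Learning correlated parameters via simulation: the limits of smooth jittering

Claude

*Autonomous unpublished manuscript*

**Abstract**

The smoothly jittered particle filter of Flury and Shephard shrinks and jitters each coordinate separately after every observation. We determine what this costs in a static Gaussian model with correlated errors and a conjugate prior. However the bandwidths are chosen, the filter's means, covariances and scale estimates can stay accurate from time $T$ to $2T$ only if the squared relative bandwidths of the correlated coordinates sum to $o(1)$ over that period. For two parameters, $n$ particles and the recommended bandwidth, we describe the filter up to time $n^{3/4-\epsilon}$. In this range it is accurate exactly when $t=o(n^{2/3})$. Later it reports the parameters as independent, and if their correlation satisfies $|\rho|>1/2$ its error falls only like $t^{-(1-|\rho|)}$. It is then polynomially worse than the filter with no jitter. In the same model, a small bandwidth proportional to $t^{-1/2}$ keeps the filter accurate up to time $n^{1-\epsilon}$ in any fixed dimension $p\ge2$.

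Keywords: Jittering, particle filter, relative entropy, sampling importance resampling, static parameters, stochastic approximation

## 1 Introduction

Particle filters built on sampling importance resampling (SIR) degenerate when the state is a fixed parameter. Kantas, Doucet, Singh, Maciejowski, and Chopin (2015) survey the remedies. One of the oldest is to jitter the resampled particles, as in Gordon, Salmond, and Smith (1993). West (1993) and Liu and West (2001) add shrinkage to stop the variance from growing.

Flury and Shephard (2009) show that a bandwidth of order $n^{-1/3}$ improves a single SIR step. They recommend applying it, with shrinkage, to each coordinate separately, and they offer the resulting filter as a dimension-free solution to degeneracy. The separate treatment of the coordinates is supported only by simulations.

We show that this choice limits how long the filter can learn. Each move erodes the posterior correlation a little, and new data do not restore it quickly enough. Working in a multivariate version of their running example, we prove a bound that no bandwidth rule can escape. We then find what their filter does once the bound is violated, and give a schedule which works almost up to time $n$. These results concern the particle system itself, including its random bandwidths, with the numbers of particles and observations growing together.

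The closest earlier work is Carmier, Kyrgyzov, and Cournède (2017). They study variance inflation by full-covariance jitter, using a Gaussian recursion which neglects Monte Carlo error, and they propose a squared relative bandwidth of order $1/t$. We borrow that schedule in Section 4.3. Chopin (2004) gives the growth of asymptotic variances for unjittered filters in static models, letting $n\to\infty$ first. Crisan and Míguez (2018) prove convergence for jittered nested filters. Chen, Gerber, Andrieu, and Douc (2024) prove that filters with vanishing artificial dynamics concentrate on the right parameter, and point out that the growth in time of their Monte Carlo constants is unknown. We know of no earlier result which follows a self-tuned, coordinatewise jittered filter for polynomially many steps on the shrinking scale of the posterior.

Some of our ingredients are familiar. Discarding cross-covariances is the idea behind the decoupled Kalman filter of Puskorius and Feldkamp (1991). The threshold $1/2$ below is the classical one for stochastic approximation with gain $1/t$; see Chung (1954) and Fabian (1968). Our treatment of sampling error is influenced by the work of Goldfeld, Greenewald, Niles-Weed, and Polyanskiy (2020) on smoothed empirical measures.

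Section 2 sets out the model and the filter. Section 3 gives the general bound, and Section 4 describes what happens beyond it. Section 5 discusses the method and its limits, and Section 6 concludes. The longer proofs are in the Appendix.

## 2 The model and the filter

### 2.1 A static Gaussian model

Fix $p\ge2$ and a positive definite, non-diagonal matrix $\Omega$. It is convenient to start the clock at $t=2$. Let

$$\alpha\sim N(0,\Omega/2),\qquad y_t=\alpha+\varepsilon_t,\qquad \varepsilon_t\overset{i.i.d.}{\sim}N(0,\Omega),\qquad t=3,4,\ldots$$

The posterior is $\pi_t=N(m_t^*,\Omega/t)$, where $m_t^*=t^{-1}\sum_{s=3}^ty_s$. Probabilities refer to the joint law of $\alpha$, the data and the particles.

The filter below is equivariant under rescaling of the coordinates. We therefore choose units in which $J=\Omega^{-1}$ has unit diagonal. Its eigenvalues are $\lambda_1\le\cdots\le\lambda_p$, and $\lambda=\lambda_1$ is less than one.

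We write $|x|_J^2=x'Jx$, and $\operatorname{dg}P$ for the diagonal part of $P$. The supremum distance between joint distribution functions is $d_K$. Positive constants $c,C$ may change from line to line, but do not depend on $n$ or $t$. A random variable has *exact order* $x_n$ if its ratio to $x_n$ and the reciprocal of that ratio are both $O_p(1)$.

### 2.2 Smooth jittering

Let $\eta_2$ be the empirical measure of $n$ independent draws from the prior. At time $t\ge3$, weight $\eta_{t-1}$ by the likelihood of $y_t$. This gives a probability measure $\widehat\eta_t$, with mean $\widehat\mu_t$ and covariance $\widehat\Sigma_t$. Resample $n$ particles from it, and move each of them by

$$x_j\mapsto\widehat\mu_{j,t}+\sqrt{1-\delta_{j,t}}\,(x_j-\widehat\mu_{j,t})+\sqrt{\delta_{j,t}}\,\widehat\sigma_{j,t}\,\xi_j,\qquad j=1,\ldots,p.\tag{1}$$

The new particles have empirical measure $\eta_t$. Here $\delta_{j,t}$ is the squared relative bandwidth.

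Unless we say otherwise, resampling is multinomial and the $\xi_j$ are independent standard normals. The scale $\widehat\sigma_{j,t}$ is the interquartile range of the $j$-th marginal of $\widehat\eta_t$, divided by $2\Phi^{-1}(3/4)$. We use this exact constant in place of its rounded value 1.349.

Let $\mathrm{ESS}_t$ be the reciprocal of the sum of the squared normalised weights. We pay particular attention to the rules

$$\delta_{j,t}=\delta_t=\min\{1/2,\ b^2\,\mathrm{ESS}_t^{-2\gamma}\},\qquad b,\gamma>0.\tag{2}$$

The preferred filter of Flury and Shephard (2009, Section 3.4) has $b=1.59$ and $\gamma=1/3$. The cap only ensures that (1) is defined. In Proposition 3 it is never reached, with probability tending to one.

## 3 A limit on jittering

Our first result allows the bandwidths to be tuned in any way.

**Proposition 1** *In (1), let $\delta_{j,t}\in[0,1]$ and $\widehat\sigma_{j,t}$ be arbitrary functions of the data and particles seen so far. Allow any unbiased resampling scheme, and any independent $\xi_j$ with mean zero and variance one. Let $T=T_n\ge3$, and suppose that*

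$$\max_{T\le t\le2T}\Big\{\sqrt t\,|\widehat\mu_t-m_t^*|+\|t\widehat\Sigma_t-\Omega\|+\max_j|t\widehat\sigma_{j,t}^2-\Omega_{jj}|\Big\}\xrightarrow{p}0.\tag{3}$$

*Then, whenever $i\ne j$ and $\Omega_{ij}\ne0$,*

$$\sum_{T\le t<2T}(\delta_{i,t}+\delta_{j,t})\xrightarrow{p}0.$$

Proof. See Appendix A.1.

Thus the relative bandwidth must be $o(t^{-1/2})$ in root mean square, however many particles are used. Since $\mathrm{ESS}_t\le n$, rule (2) can satisfy (3) only if $T=o(n^{2\gamma})$. For the recommended rule this means $T=o(n^{2/3})$, in every dimension $p\ge2$.

## 4 Beyond the limit

### 4.1 The filter without Monte Carlo error

Suppose the particle cloud were exactly Gaussian and every $\delta_{j,t}$ equalled a constant $\delta$. Its mean and covariance would start from $\bar m_2=0$ and $\bar P_3=\Omega/3$, and would follow

$$\bar m_t=\bar m_{t-1}+\bar P_tJ(y_t-\bar m_{t-1}),\qquad \bar P_{t+1}^{-1}=\{(1-\delta)\bar P_t+\delta\operatorname{dg}\bar P_t\}^{-1}+J.\tag{4}$$

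Put $\mathcal E_t=t\,\mathrm E|\bar m_t-m_t^*|_J^2$. This is the scaled excess risk, because $t\,\mathrm E|\bar m_t-\alpha|_J^2=p+\mathcal E_t$. Define $\psi(u)=1$ for $u\le1$, and for $u>1$ let

$$\psi(u)=\begin{cases}u^{1-2\lambda},&\lambda<1/2,\\ 1+\log u,&\lambda=1/2,\\ 1,&\lambda>1/2.\end{cases}$$

**Proposition 2** *Write $u=t\delta$. The following hold for all sufficiently small $\delta$, with constants depending only on $\Omega$.*

*(a) If $u\le1$, then $\|t\bar P_t-\Omega\|\le Cu$ and $\mathcal E_t\le Cu^2$.*

*(b) If $u\ge1$, then $\|t\bar P_t-I\|\le Cu^{-1/2}$.*

*(c) If $t\ge4$, then $\|t\bar P_t-\Omega\|\ge c\min(u,1)$.*

*(d) If $u$ is large enough, then $c\psi(u)\le\mathcal E_t\le C\psi(u)$. If $\lambda>1/2$, then $\mathcal E_t\to\sum_j(\lambda_j-1)^2/(2\lambda_j-1)$ as $u\to\infty$.*

Proof. See Appendix A.2.

The limiting covariance $I/t$ is that of the mean field variational approximation to $\pi_t$. The filter also uses this covariance as its gain. In weakly identified directions the gain is too small, so early errors are forgotten slowly.

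### 4.2 Particle filter version

Our main result is that the particles follow (4) for polynomially longer than the time $1/\delta$ at which it departs from the posterior.

**Proposition 3** *Use rule (2) with $\gamma<1/p$, and put $\delta=b^2n^{-2\gamma}$ in (4). Fix $0<\theta<(1-p\gamma)/(p+2)$ and let $T=\lfloor n^{2\gamma+\theta}\rfloor$. Then*

$$\max_{3\le t\le T}d_K\{\widehat\eta_t,N(\widehat\mu_t,\bar P_t)\}\xrightarrow{p}0,\qquad \max_{3\le t\le T}\frac{t\,|\widehat\mu_t-\bar m_t|^2}{\psi(t\delta)}\xrightarrow{p}0.$$

Proof. See Appendix A.4.

The condition $\gamma<1/p$ says that the bandwidth exceeds the spacing of the particles by a power of $n$. It covers the recommended rule when $p=2$, and the kernel density exponent $1/(p+4)$ for every $p\ge2$.

**Corollary 1** *In the setting of Proposition 3, let $t=t_n\in[3,T]$ be deterministic.*

*(a) $d_K(\widehat\eta_t,\pi_t)\xrightarrow{p}0$ if and only if $t\delta\to0$.*

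*(b) If $t\delta\to\infty$, then $d_K\{\widehat\eta_t,N(\widehat\mu_t,I/t)\}\xrightarrow{p}0$, and $t|\widehat\mu_t-m_t^*|^2$ has exact order $\psi(t\delta)$.*

*(c) If $t\delta\to\infty$ and $\lambda\le1/2$, then $t|\widehat\mu_t-\alpha|^2$ has exact order $\psi(t\delta)\to\infty$. The product of the filter's equal-tailed marginal credible intervals, at any fixed level, contains $\alpha$ with probability tending to zero.*

Proof. Sufficiency in (a) follows from Propositions 2(a) and 3. For necessity, take a subsequence on which $t\delta\ge c$. By (5) below and Proposition 2(c), $t\bar P_t$ stays in a compact set of positive definite matrices which excludes $\Omega$. Gaussians with such covariances are uniformly separated from $N(0,\Omega)$ in $d_K$, whatever their means.

For (b), note that $\bar m_t-m_t^*$ is a centred Gaussian vector of fixed dimension. Its squared length therefore has the exact order of its expectation. Now apply Propositions 2(b), 2(d) and 3. Part (c) follows because $|\alpha-m_t^*|$, and the distances from $\widehat\mu_t$ to the ends of the intervals, are $O_p(t^{-1/2})$. □

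### 4.3 Comparison with SIR, and a repair

**Proposition 4** *Let $T=\lfloor n^\theta\rfloor$ with $\theta>0$. Suppose that either*

*(a) $\delta_{j,t}=0$, which is basic SIR, and $\theta<2/p$; or*

*(b) $\delta_{j,t}=n^{-a}/t$ for a fixed $a>0$, and $\theta<1-pa/2$.*

*Then*

$$\max_{3\le t\le T}\big\{d_K(\widehat\eta_t,\pi_t)+\sqrt t\,|\widehat\mu_t-m_t^*|\big\}\xrightarrow{p}0.$$

Proof. See Appendix A.4.

The exponent in (a) cannot be raised, since the chance that some initial particle lies within $Kt^{-1/2}$ of $\alpha$ is at most $CnK^pt^{-p/2}$. In (b) we may take $a$ as small as we like. The allowance in Proposition 1 is then met up to an arbitrarily small power of $n$, and the horizon is $n^{1-\epsilon}$ whatever the dimension.

**Example 1** *Let $p=2$, let the errors have correlation $\rho\ne0$, and use the recommended rule. Then $\lambda=1-|\rho|$, and Corollary 1 applies for $t\le n^{3/4-\epsilon}$. In this range the filter is accurate exactly when $t=o(n^{2/3})$. Once $t/n^{2/3}\to\infty$, its two coordinates are asymptotically independent Gaussians whose variances are $1-\rho^2$ times the correct ones.*

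*If $|\rho|<1/2$ it still learns at the rate $t^{-1/2}$, and the excess risk of (4) tends to $2\rho^2/(1-4\rho^2)$. If $|\rho|>1/2$, then $|\widehat\mu_t-\alpha|$ has exact order*

$$n^{-1/3}\big(t/n^{2/3}\big)^{-(1-|\rho|)}.$$

*Basic SIR is accurate throughout this range. So for $|\rho|>1/2$ and $t=\lfloor n^{2/3+\theta}\rfloor$, with $0<\theta<1/12$, smooth jittering multiplies the squared estimation error by a factor of exact order $n^{(2|\rho|-1)\theta}$.*

The time scale $1/\delta$ is short. For the recommended rule it is about 40 observations when $n=1{,}000$, and about 180 when $n=10{,}000$.

## 5 Further remarks

### 5.1 Handling self-tuned moves

Future moves depend on the present particles, which obstructs the usual martingale decomposition of the error. We instead compare the particles with a Gaussian that undergoes the same realised moves. The discrepancy is measured by relative entropy after a little smoothing.

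The moves decrease this quantity, and sampling adds a small amount to it. Weighting does not increase it on average, provided the observation is drawn from the filter's own predictive density. That change of measure is related to the extended target of Andrieu, Doucet, and Holenstein (2010). The Cauchy–Schwarz inequality takes us back to the true law of the data, and the contraction caused by jitter pays for doing so.

### 5.2 Scope

The one-step calculations of Flury and Shephard are not in question. Nor do our asymptotic results contradict their simulations, which use other models. The time $n^{3/4}$ in Example 1 is where our control of the accumulated interquartile range errors ends, and we do not claim that the filter changes there. For their bandwidth with $p\ge3$, Proposition 1 applies but Proposition 3 does not. The negative results do not cover full-covariance jitter such as that of Liu and West (2001).

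## 6 Conclusion

A bandwidth which improves one resampling step can damage a long sequence of them. With two strongly correlated Gaussian parameters, the smoothly jittered filter loses the posterior polynomially sooner than basic SIR, and then learns at a slower rate. In our model no coordinatewise rule of the form (1) stays accurate in the sense of (3) unless its relative bandwidth on the correlated coordinates is $o(t^{-1/2})$ in root mean square. A schedule just below that size gives a nearly linear horizon in every dimension.

## A Appendix

Let $\phi_k$ be the $N(0,\Omega/k)$ density. *Stage* $t$ is the moment after weighting by $y_t$, and *stage* $t+\frac12$ is the moment after $\eta_t$ is formed. Let $\mathcal G_s$ be generated by the data and particles up to stage $s$.

Given $\mathcal G_{t+1/2}$, the next observation has density $p_t^*=\pi_t*\phi_1$. The filter's own predictive density is $\widehat p_t=\eta_t*\phi_1$. Inequalities between matrices are in the positive semidefinite order, and $P\asymp xI$ means $cxI\le P\le CxI$.

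### A.1 Proof of Proposition 1

Choose $\epsilon_n\to0$ so slowly that the event $B_n$, on which the maximum in (3) exceeds $\epsilon_n$, has probability tending to zero. Let $R$ be the first $t\in[T,2T]$ at which the expression in braces exceeds $\epsilon_n$, with $R=2T$ if there is none.

Let $\mathrm P$ be the law of the data and particles. Define $\mathrm Q$ in the same way, except that $y_{t+1}$ is drawn from $\widehat p_t$ when $T\le t<R$. By joint convexity, the relative entropy between $\widehat p_t$ and $p_t^*$, in either order, is at most

$$\tfrac12\iint|x-x'|_J^2\,\eta_t(\mathrm dx)\,\pi_t(\mathrm dx').$$

For $T\le t<R$, its conditional expectation given $\mathcal G_t$ is at most $C/t$. The chain rule therefore bounds both $\mathrm{KL}(\mathrm P\|\mathrm Q)$ and $\mathrm{KL}(\mathrm Q\|\mathrm P)$ by $C$. For any event $B$ we have $\mathrm P(B)\log\{1/\mathrm Q(B)\}\le\mathrm{KL}(\mathrm P\|\mathrm Q)+\log2$, and likewise with the laws exchanged. So the two laws are mutually contiguous, and $\mathrm Q(B_n)\to0$.

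Define $v$ by $v'x=x_i+\operatorname{sign}(\Omega_{ij})x_j$, and set

$$\omega=v'\Omega v,\qquad F_t=t\int\{v'(x-m_t^*)\}^2\,\widehat\eta_t(\mathrm dx).$$

Let $T\le t<R$, so that $|F_t-\omega|\le C\epsilon_n$. Applied to $\widehat\eta_t$, the move (1) preserves the mean. For large $n$ it changes the variance of $v'x$ by

$$\sum_{l\in\{i,j\}}\delta_{l,t}(\widehat\sigma_{l,t}^2-\widehat\Sigma_{t,ll})-2\Big\{1-\sqrt{(1-\delta_{i,t})(1-\delta_{j,t})}\Big\}|\widehat\Sigma_{t,ij}|\le-\frac ct(\delta_{i,t}+\delta_{j,t}).$$

By Bayes theorem, drawing $y_{t+1}\sim\widehat p_t$ and then $x\sim\widehat\eta_{t+1}$ is the same as drawing $x\sim\eta_t$ and setting $y_{t+1}=x+\varepsilon$, with independent $\varepsilon\sim N(0,\Omega)$. In that representation

$$x-m_{t+1}^*=\frac{t(x-m_t^*)-\varepsilon}{t+1}.$$

As resampling is unbiased,

$$\mathrm E_{\mathrm Q}[F_{t+1}|\mathcal G_t]\le\frac{t\{F_t-c(\delta_{i,t}+\delta_{j,t})\}+\omega}{t+1}\le F_t+\frac{C\epsilon_n}{t}-\frac c2(\delta_{i,t}+\delta_{j,t}).$$

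We sum up to $R$. Since $F_R\ge0$ always, and $|F_R-\omega|\le C\epsilon_n$ outside $B_n$,

$$\mathrm E_{\mathrm Q}\sum_{T\le t<R}(\delta_{i,t}+\delta_{j,t})\le C\epsilon_n+C\,\mathrm Q(B_n)\to0.$$

By contiguity the sum tends to zero in $\mathrm P$-probability. Outside $B_n$ we have $R=2T$. □

### A.2 Proof of Proposition 2

If $xI\le P\le x'I$, the same bounds hold for $\operatorname{dg}P$. Induction in (4) gives

$$\frac{I}{\lambda_pt}\le\bar P_t\le\frac{I}{\lambda t}.\tag{5}$$

We use the metric of Thompson (1963),

$$d(P,P')=\inf\{x\ge0:e^{-x}P'\le P\le e^xP'\}.$$

The maps $P\mapsto(1-\delta)P+\delta\operatorname{dg}P$ and $P\mapsto(P^{-1}+J)^{-1}$ are monotone. Multiplying their argument by $e^x\ge1$ multiplies their value by at most $e^x$. Hence neither map increases $d$.

*Covariances.* By (5), the first map moves $\bar P_t$ a distance at most $C\delta$. Thus $d(\bar P_t,\Omega/t)\le Ct\delta$, which gives the first part of (a).

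Write $P^+=(1-\delta)\bar P_t+\delta\operatorname{dg}\bar P_t$. Then $\bar P_{t+1}=P^+-P^+JP^++O(t^{-3})$. The off-diagonal part $O_t$ of $\bar P_t$ therefore satisfies $\|O_{t+1}\|\le(1-\delta)\|O_t\|+Ct^{-2}$. Iterating from $\lceil t/2\rceil$ and using (5),

$$\|O_t\|\le Ct^{-1}\min(1,u^{-1}).$$

As $J_{jj}=1$, each diagonal entry $x_t$ of $\bar P_t$ obeys $x_{t+1}=x_t-x_t^2+O\{t^{-2}\min(1,u^{-1})\}$. By (5),

$$x_{t+1}^{-1}-x_t^{-1}=1+O\{\min(1,u^{-1})\}.$$

Summing gives $x_t^{-1}=t+O\{\delta^{-1}\log(2u)\}$ for $u\ge1$. This proves (b).

For (c), let $G(P)=\operatorname{tr}P^{-1}-\operatorname{tr}(\operatorname{dg}P)^{-1}$. This is nonnegative, and it vanishes only for diagonal $P$. Convexity of $\operatorname{tr}P^{-1}$ gives

$$\operatorname{tr}\bar P_t^{-1}\le pt-\delta\sum_{s=3}^{t-1}G(\bar P_s).$$

By (a), there is a $c'>0$ such that $G(\bar P_s)\ge cs$ whenever $s\delta\le c'$. So for $t\ge4$,

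$$\operatorname{tr}(t\bar P_t)^{-1}\le\operatorname{tr}\Omega^{-1}-c\min(u,c')^2/u.$$

This proves (c) for bounded $u$. For large $u$ it follows from (b), since $\Omega\ne I$.

*Means.* Put

$$A_t=J^{1/2}\bar P_tJ^{1/2},\qquad z_t=J^{1/2}(\bar m_t-m_t^*),\qquad \zeta_t=J^{1/2}(y_t-m_{t-1}^*).$$

The $\zeta_t$ are independent $N\{0,tI/(t-1)\}$, and $0<A_t\le(1-c)I$. From (4), $z_t=(I-A_t)z_{t-1}+(A_t-I/t)\zeta_t$. Hence

$$z_t=\sum_{s=3}^t\Pi_{s,t}(A_s-I/s)\zeta_s,\qquad \Pi_{s,t}=(I-A_t)\cdots(I-A_{s+1}).\tag{6}$$

Write $t_*=1/\delta$. For $s\le t_*$ we have $\|A_s-I/s\|\le C\delta$. So $\mathrm E|z_t|^2\le C\delta^2t$ for $t\le t_*$, which completes (a). For $s\ge t_*$ we have $\|A_s-J/s\|\le Ct_*^{1/2}s^{-3/2}$.

Define

$$\varrho_{s,t}=\prod_{r=s+1}^t\|I-A_r\|,\qquad v_t^2=\sum_{s=3}^t\varrho_{s,t}^2s^{-2}.$$

The two bounds on $A_s$ give $\varrho_{s,t}\le Cs/t$ for $s\le t\le t_*$, and $\varrho_{s,t}\le C(s/t)^\lambda$ for $t_*\le s\le t$. Also $\varrho_{s,t}\ge c$ for $s\ge t/2$. It follows that

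$$c/t\le v_t^2\le C\psi(u)/t,\qquad \varrho_{s,t}v_s\le v_t,\qquad \mathrm E|z_t|^2\le Cv_t^2.\tag{7}$$

This is the upper bound in (d).

For $s\ge t_*$, telescope the difference between $\Pi_{s,t}$ and $\prod_{r=s+1}^t(I-J/r)=(s/t)^J\{I+O(1/s)\}$. This yields

$$s\,\Pi_{s,t}(A_s-I/s)=(s/t)^J(J-I)+O\{(s/t)^\lambda(t_*/s)^{1/2}\}.\tag{8}$$

If $K$ is a large constant and $s\ge Kt_*$, the norm of (8) is at least $\frac12(1-\lambda)(s/t)^\lambda$. The terms of (6) are independent, so for $u\ge2K$,

$$\mathcal E_t\ge c\int_{K/u}^1x^{2\lambda-2}\,\mathrm dx\ge c\psi(u).$$

Finally let $\lambda>1/2$. The terms with $s\le t_*$ contribute $O(u^{1-2\lambda})$ to $\mathcal E_t$. By (8) and dominated convergence, the contribution of the rest tends to $\sum_j(\lambda_j-1)^2\int_0^1x^{2\lambda_j-2}\,\mathrm dx$. □

### A.3 One-step inequalities

Let $\nu=N(m,P)$, and let $\eta$ be a finite mixture of point masses or Gaussians. Write $\eta^y$ and $\nu^y$ for their Bayes updates given one observation $y$. Define

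$$H_k(\eta,\nu)=\mathrm{KL}(\eta*\phi_k\,\|\,\nu*\phi_k),\qquad \Gamma(\eta,\nu)=\int\exp\{|P^{-1/2}(x-m)|^2/8\}\,\eta(\mathrm dx).$$

Let $K$ be a Markov kernel of the form $K(x,\cdot)=N(x_0+\beta x,S)$, with $0<\beta\le1$.

**Lemma 1** *(a) For $k>1$,*

$$\int H_{k-1}(\eta^y,\nu^y)\,(\eta*\phi_1)(y)\,\mathrm dy\le H_k(\eta,\nu).$$

*(b) If $h\ge0$ and $S+\Omega/k\ge\Omega/k'+h(P+\Omega/k')$, then*

$$H_k(\eta K,\nu K)\le H_{k'}(\eta,\nu)/(1+h).$$

*(c) Suppose that $k\ge t$, $\Omega/k\le P\le CI/t$ and $\Gamma(\eta,\nu)\le n^2$. If $\eta^n$ is the empirical measure of $n$ independent draws from $\eta$, then*

$$\mathrm EH_k(\eta^n,\nu)\le H_k(\eta,\nu)+Cn^{-1}\{(k/t)\log n\}^{p/2}.$$

Proof. (a) Observe $X$ twice, with independent errors of densities $\phi_1$ and $\phi_{k-1}$. The precision-weighted average is sufficient for $X$, and its error has density $\phi_k$. So the relative entropy between the laws of the pair under $X\sim\eta$ and $X\sim\nu$ is $H_k(\eta,\nu)$. Apply the chain rule, and drop the nonnegative term belonging to the first observation.

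(b) Undoing the affine map shows that $H_k(\eta K,\nu K)$ is the relative entropy between $\eta$ and $\nu$ after adding Gaussian noise of covariance $(S+\Omega/k)/\beta^2$. Reducing that covariance to $\Omega/k'+h(P+\Omega/k')$ can only increase the relative entropy.

The Gaussian logarithmic Sobolev inequality (Gross 1975) gives exponential decay of entropy along the Ornstein–Uhlenbeck flow. Equivalently, adding $N(0,h\Sigma)$ noise to both arguments of $\mathrm{KL}\{\cdot\,\|\,N(m,\Sigma)\}$ multiplies it by at most $1/(1+h)$. Take $\Sigma=P+\Omega/k'$.

(c) Let $f_n=\eta^n*\phi_k$ and $f=\mathrm Ef_n$. Then $\mathrm EH_k(\eta^n,\nu)=H_k(\eta,\nu)+\mathrm E\,\mathrm{KL}(f_n\|f)$. Pointwise $\operatorname{Var}f_n\le Bf$, where $B=\sup\phi_k/n=Ck^{p/2}/n$. Jensen's inequality gives

$$\mathrm E[f_n\log(f_n/f)]\le f\log(\mathrm Ef_n^2/f^2)\le f\log(1+B/f)\le\min\{B,\sqrt{Bf}\}.$$

Put $w=P^{-1/2}(x-m)$. The integral of $B$ over $\{|w|^2\le C_0\log n\}$ is within the stated bound.

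Since $\Omega/k\le P$, we have $\int fe^{|w|^2/16}\,\mathrm dx\le C\Gamma(\eta,\nu)\le Cn^2$. For large $C_0$, the integral of $e^{-|w|^2/16}$ over $\{|w|^2>C_0\log n\}$ is at most $Ct^{-p/2}n^{-4}$. By Cauchy–Schwarz, the integral of $\sqrt{Bf}$ over that region is at most $Cn^{-1}(Bt^{-p/2})^{1/2}$. This too is within the bound. □

**Lemma 2** *Suppose that $P\asymp I/t$. Then*

$$\int\Gamma(\eta^y,\nu^y)\,(\eta*\phi_1)(y)\,\mathrm dy\le\Gamma(\eta,\nu)+C.$$

*If also $\beta^2=1-h$, $0\le h\le1/2$ and $S\asymp hI/t$, then $\Gamma(\eta K,\nu K)\le(1-h/2)\Gamma(\eta,\nu)+C$.*

Proof. For the first claim, take $X\sim\eta$ and $y=X+\varepsilon$, and put $h=1/t$. For the second, move $X$ by $K$. In each case, standardise by the relevant Gaussian before and after the operation.

The standardised point $w$ becomes $Ow+\Sigma^{1/2}\xi$, where $\xi$ is standard normal and $\Sigma\asymp hI$. We have $OO'+\Sigma=I$, because a standard normal $w$ remains standard normal. A Gaussian integral gives

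$$\mathrm Ee^{|Ow+\Sigma^{1/2}\xi|^2/8}=\det(I-\Sigma/4)^{-1/2}\,e^{w'O'(I-\Sigma/4)^{-1}Ow/8}\le e^{|w|^2/8}\,e^{h(C-c|w|^2)}.$$

Here we applied $(1-x)/(1-x/4)\le1-3x/4$ to the eigenvalues of $\Sigma$. Outside a fixed ball the last factor is at most $e^{-h}\le1-h/2$. Inside it the whole expression is bounded. Integrating over $X$ proves both claims. □

### A.4 Proof of Propositions 3 and 4

We treat Proposition 3 (case A), Proposition 4(a) (case B) and Proposition 4(b) (case C) together. In each case the $\delta_{j,t}$ have a common value $\delta_t$. In cases B and C we put $\delta=0$ and $t_*=\infty$. Then (4) is the exact posterior, $z_t=0$, and (7) still holds. Throughout, $n$ is large, so $\delta_t\ge\delta$ and $T\le n$.

For a small fixed $c_0>0$, define

$$\kappa=n^{-c_0},\qquad \tau=\max(1,T\delta),\qquad M=(\tau\kappa^{-1}\log n)^2,$$

$$k_t=\begin{cases}M(t+t_*),&\text{case A},\\ (M+1)T-t,&\text{case B},\\ Mn^at,&\text{case C},\end{cases}\qquad e_t=n^{-1}\{(k_t/t)\log n\}^{p/2}.$$

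In all cases $k_t\ge Mt$ for $t\le T$. Apart from a factor $n^{pc_0+o(1)}$, the quantity $\tau\sum_{t\le T}e_t$ is at most $n^{(p+2)\theta+p\gamma-1}$, $n^{p\theta/2-1}$ and $n^{\theta+pa/2-1}$ in the three cases. These exponents are negative by assumption. So we can choose $c_0$ such that

$$\tau\sum_{t=2}^Te_t\le\kappa^4.\tag{9}$$

We also take $c_0<\gamma$ in case A and $c_0<a$ in case C.

Let $K_t$ be the realised kernel (1). We run a Gaussian alongside the particles. Start from $\nu_2=\pi_2$, with $m_2=m_2^+=0$, and set

$$\widehat\nu_t=\nu_{t-1}^{y_t}=N(m_t,P_t),\qquad \nu_t=\widehat\nu_tK_t=N(m_t^+,P_t^+).$$

Thus

$$m_t^+=m_t+(1-\sqrt{1-\delta_t})(\widehat\mu_t-m_t),\qquad P_t^+=(1-\delta_t)P_t+\delta_t\operatorname{diag}(\widehat\sigma_{j,t}^2).$$

We measure the discrepancy by

$$U_t=H_{k_{t-1}-1}(\widehat\eta_t,\widehat\nu_t)+n^{-2}\Gamma(\widehat\eta_t,\widehat\nu_t),\qquad U_{t+1/2}=H_{k_t}(\eta_t,\nu_t)+n^{-2}\Gamma(\eta_t,\nu_t).$$

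Put $W_s=(U_s+r)^{1/2}$, where $r=\kappa^4/\tau^2$.

Call a stage $s$ *good* if the following hold at that stage and at every earlier one:

$$W_s\le\kappa,\qquad \delta\sum_{t\le s}W_t\le\kappa,\qquad \sum_{t\le s}(\delta_t-\delta)\le\kappa,\qquad \max_{t\le s}|m_t-m_t^*|\le1.\tag{10}$$

Here $t$ runs over the integers from 3. Let $R$ be the first stage which is not good, or $T$ if that comes sooner. We show that stage $T$ is good with probability tending to one.

**Step 1: consequences of goodness.** Suppose stage $t$ is good and $d(P_t,\bar P_t)\le1$. Then $P_t\asymp I/t$ by (5).

By Pinsker's inequality, the smoothed versions of $\widehat\eta_t$ and $\widehat\nu_t$ are within $W_t$ in total variation. The smoothing noise is longer than $\kappa/(\tau\sqrt t)$ with probability at most $e^{-c\log^2n}$. The marginal densities of $\widehat\nu_t$ are at most $C\sqrt t$. These facts give the first bound below, and the second follows by inverting the marginal distribution functions at the quartiles:

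$$d_K(\widehat\eta_t,\widehat\nu_t)\le C(W_t+\kappa/\tau),\qquad |\widehat\sigma_{j,t}^2/P_{t,jj}-1|\le C(W_t+\kappa/\tau).\tag{11}$$

Relative entropy with respect to a Gaussian is at least half the squared Mahalanobis distance between the means. Therefore

$$|\widehat\mu_t-m_t|\le CW_t/\sqrt t,\qquad |m_t^+-m_t|\le C\delta_tW_t/\sqrt t.\tag{12}$$

By (11), the distance $d$ between $P_t^+$ and $(1-\delta)P_t+\delta\operatorname{dg}P_t$ is at most $C\{\delta_t-\delta+\delta W_t+\delta\kappa/\tau\}$. By (10), these bounds sum to at most $C\kappa$. The two maps in (4) do not increase $d$, and $P_3=\bar P_3$. Induction now removes our provisional assumption and gives

$$d(P_{t+1},\bar P_{t+1})\le C\kappa\quad\text{whenever stage }t\text{ is good}.\tag{13}$$

Next suppose stage $t+\frac12$ is good. Let $\mu_t$ be the mean of $\eta_t$, and let $x^{(i)}$ be its particles. Then

$$|\mu_t-m_t|\le\frac{C\kappa}{\sqrt t},\qquad \int|x-\mu_t|^2\eta_t(\mathrm dx)\le\frac Ct,\qquad \max_i|x^{(i)}-\mu_t|^2\le\frac{C\log n}{t}.\tag{14}$$

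The first bound is obtained as in (12). The second follows from the entropy inequality $\int gf\le\mathrm{KL}(f\|f')+\log\int e^gf'$. We apply it to the smoothed measures, with $g$ a quarter of the squared Mahalanobis distance under the Gaussian $f'$. The third holds because $\Gamma(\eta_t,\nu_t)\le n^2$ and each particle has weight $1/n$.

**Step 2: the Gaussian mean.** For $t\le R$, put $A_t'=J^{1/2}P_tJ^{1/2}$ and $w_t=J^{1/2}(m_{t-1}^+-m_{t-1})$. For $R<t\le T$, put $A_t'=A_t$ and $w_t=0$. These are $\mathcal G_{t-1/2}$-measurable, and $\zeta_t$ is independent of $\mathcal G_{t-1/2}$. Define $D_2=0$ and

$$D_t=(I-A_t')(D_{t-1}+w_t)+(A_t'-A_t)(\zeta_t-z_{t-1}).$$

Then $D_t=J^{1/2}(m_t-\bar m_t)$ for $t\le R$.

By (13), $\|A_t'-A_t\|\le C\kappa/t$. Hence $\|I-A_t'\|\le(1+C\kappa/t)\|I-A_t\|$, and products of these deterministic bounds are at most $C\varrho_{s,t}$. By (10) and (12), $\sum_t\sqrt t\,|w_t|\le C\kappa$.

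Fix $q\ge2$. We use the inequality $\|X+Y\|_{L^q}^2\le\|X\|_{L^q}^2+(q-1)\|Y\|_{L^q}^2$, valid when $\mathrm E[Y|X]=0$ (Rio 2009). It extends to vectors on taking inner products with an independent standard normal vector.

By linearity, $D_t$ is the sum of three parts, which we bound using (7).

- The part driven by $\zeta$ has $L^q$ norm at most $C_q\kappa v_t$, by iterating the inequality just stated.
- The part driven by $w$ is at most $C\kappa\max_s\varrho_{s,t}s^{-1/2}\le C\kappa v_t$.
- The part driven by $z$ has $L^q$ norm at most $C_q\kappa\sum_s\varrho_{s,t}v_s/s\le C_q\kappa v_t\log n$.

Therefore

$$\|D_t\|_{L^q}\le C_q\,\kappa\,v_t\log n.\tag{15}$$

Also $\|z_t\|_{L^q}\le C_q\sqrt\delta$, by Proposition 2(a) and (7). A union bound with large $q$ gives

$$\max_{t\le T}|D_t|/v_t\xrightarrow{p}0,\qquad \max_{t\le T}|z_t+D_t|\xrightarrow{p}0.\tag{16}$$

So the fourth condition in (10) holds at $R$ with probability tending to one.

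We also need the following, for any fixed $C',c'>0$:

$$\mathrm E\sum_{t\le T}\big(C'|z_t+D_t|^2-c'\delta\big)_+\le C.\tag{17}$$

The terms with $t\le t_*$ have expectations at most $C(\delta^2t+\kappa^2t^{-1}\log^2n)$, and these have a bounded sum. For $t>t_*$, use $(x-c'\delta)_+\le x^q/(c'\delta)^{q-1}$, together with $v_t^2\le C\delta(t_*/t)^{\lambda/2}$ from (7). These terms contribute at most $C_q\delta\sum_{t>t_*}(t_*/t)^{q\lambda/2}$, which is bounded if $q>2/\lambda$.

**Step 3: the bandwidths.** The third condition in (10) is automatic in cases B and C. In case A we have $2\gamma<1$, so

$$\frac{\delta_t}{\delta}\le\frac{n}{\mathrm{ESS}_t}=\frac{\eta_{t-1}(g^2)}{\eta_{t-1}(g)^2},\qquad g(x)=e^{-|y_t-x|_J^2/2}.$$

With probability tending to one, $|\zeta_t|^2\le C\log\log n$ for all $t\le\log^2n$, and $|\zeta_t|^2\le C\log n$ for all $t\le T$. Work on this event, and let $t\le R$, so that (14) applies to $\eta_{t-1}$.

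If $t\le\log^2n$, then $g\le1$ and Jensen's inequality give

$$n/\mathrm{ESS}_t\le1/\eta_{t-1}(g)\le\exp(C|\zeta_t|^2+C)\le(\log n)^C.$$

If $t>\log^2n$, then $\log g$ varies over the particles by at most $Ct^{-1/2}\log n$. Hence $n/\mathrm{ESS}_t\le1+Ct^{-1}\log^2n$.

Together these give $\sum_{t\le R}(\delta_t-\delta)\le\delta(\log n)^C\le\kappa$.

**Step 4: resampling and jittering.** Suppose stage $t$ is good. By (11), the jitter covariance satisfies $S\asymp\delta_tI/t$. The difference $1/(k_{t-1}-1)-1/k_t$ is at most $C\delta/(Mt)$ in case A, is zero in case B, and is at most $C\delta_t/(Mt)$ in case C.

Since $M\to\infty$, Lemma 1(b) applies with $k=k_t$, $k'=k_{t-1}-1$ and $h=c\delta$. Lemma 2 gives

$$\Gamma(\widehat\eta_tK_t,\nu_t)\le(1-\delta/2)\Gamma(\widehat\eta_t,\widehat\nu_t)+C\le n^2.$$

The new particles are conditionally independent draws from $\widehat\eta_tK_t$, and $\Gamma$ is linear in its first argument. So Lemma 1(c) yields

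$$\mathrm E[U_{t+1/2}|\mathcal G_t]\le(1-c\delta)U_t+Ce_t.$$

By concavity of the square root, there is a constant $c_1>0$ such that

$$\mathrm E[W_{t+1/2}|\mathcal G_t]\le(1-2c_1\delta)W_t+\ell_t,\qquad \ell_t=C(\delta\sqrt r+e_t/\sqrt r).\tag{18}$$

By (9), $\sum_{t\le T}\ell_t\le C\kappa^2$. Applied to the initial sample, Lemma 1(c) also gives $\mathrm EW_{5/2}\le C\kappa^2$.

**Step 5: weighting.** Suppose stage $t+\frac12$ is good. Regard $W_{t+1}$ as a function of the next observation. Lemmas 1(a) and 2 give $\int W_{t+1}^2\,\widehat p_t\le W_{t+1/2}^2+Cn^{-2}$. By Cauchy–Schwarz,

$$\mathrm E[W_{t+1}|\mathcal G_{t+1/2}]=\int W_{t+1}\,p_t^*\le(W_{t+1/2}+\ell_t)\Big(\int p_t^{*2}/\widehat p_t\Big)^{1/2}.$$

Let $\varphi$ be the $N(\mu_t,\Omega)$ density. Jensen's inequality and (14) give $\widehat p_t\ge e^{-C/t}\varphi$. Direct integration gives

$$\int\frac{p_t^{*2}}{\varphi}=(1-t^{-2})^{-p/2}\exp\Big\{\frac{|\mu_t-m_t^*|_J^2}{1-1/t}\Big\},$$

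$$\int\frac{\widehat p_t^{\,2}}{\varphi}=\iint e^{(x-\mu_t)'J(x'-\mu_t)}\,\eta_t(\mathrm dx)\,\eta_t(\mathrm dx').$$

The first identity shows that $\int p_t^{*2}/\widehat p_t\le\exp(C|\mu_t-m_t^*|^2+C/t)$ for every $t\ge2$.

For $t>\log n$ we can do better. By (14), the exponent in the second identity is bounded, has mean zero and has mean square at most $Ct^{-2}$. Hence $\int(\widehat p_t-\varphi)^2/\varphi\le Ct^{-2}$. Since $|\mu_t-m_t^*|\le2$,

$$\int\frac{p_t^{*2}}{\widehat p_t}-1=\int\frac{(p_t^*-\widehat p_t)^2}{\widehat p_t}\le C\int\frac{(p_t^*-\varphi)^2+(\widehat p_t-\varphi)^2}{\varphi}\le C\big(|\mu_t-m_t^*|^2+t^{-2}\big).$$

Using (14) once more, we obtain

$$\mathrm E[W_{t+1}|\mathcal G_{t+1/2}]\le e^{\chi_t}(W_{t+1/2}+\ell_t),\tag{19}$$

where

$$\chi_t=C\big\{|m_t-m_t^*|^2+\kappa^2/t+t^{-2}+t^{-1}1(t\le\log n)\big\}.$$

**Step 6: closing the argument.** Define

$$\Lambda_t=\exp\Big\{-\sum_{i=2}^{t-1}(\chi_i-c_1\delta)_+\Big\},\qquad X_t=\Lambda_tW_t,\qquad X_{t+1/2}=e^{c_1\delta}\Lambda_tW_{t+1/2}.$$

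At stages before $R$, (18) and (19) give

$$\mathrm E[X_{t+1/2}|\mathcal G_t]\le(1-c_1\delta)X_t+2\ell_t,\qquad \mathrm E[X_{t+1}|\mathcal G_{t+1/2}]\le X_{t+1/2}+2\ell_t.$$

Summing up to the bounded stopping time $R$,

$$\mathrm E\Big[X_R+c_1\delta\sum_{t<R}X_t\Big]\le C\kappa^2.$$

By (17), $-\log\Lambda_{\lfloor R\rfloor}\le C\log\log n+O_p(1)$. As $\Lambda_t$ is non-increasing,

$$W_R+\delta\sum_{t\le R}W_t=O_p\{\kappa^2(\log n)^C\}=o_p(\kappa).$$

So the first two conditions in (10) hold at $R$ with probability tending to one. Steps 2 and 3 dealt with the other two. Hence, with probability tending to one, $R=T$ and every stage up to $T$ is good.

On that event, (11), (12) and (13) give

$$d_K\{\widehat\eta_t,N(\widehat\mu_t,\bar P_t)\}+\sqrt t\,|\widehat\mu_t-m_t|\le C\kappa,\qquad 3\le t\le T.$$

By (7) and (16), $\max_{t\le T}t|m_t-\bar m_t|^2/\psi(t\delta)\xrightarrow{p}0$. This proves Proposition 3. In cases B and C we have $\bar m_t=m_t^*$, $\bar P_t=\Omega/t$ and $\psi(t\delta)=1$, which proves Proposition 4. □
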